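# Partitioning Graphs into Subgraphs with Gaussian Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every $n$-node graph has a random partition into connected subgraphs that cuts each edge with probability at most $\epsilon$ and in which every part has Gaussian concentration at scale $O(\sqrt{\log n}/\epsilon)$. The concentration holds for all Lipschitz functions of the part's own shortest-path metric. Standard expander and low-diameter decompositions give the scale $O(\log n/\epsilon)$. The proof uses a semidefinite relaxation with rank-one solutions. It also yields a partition whose parts, after their edges are reweighted, have spectral gap $\Omega(\epsilon^2/\log n)$. Both bounds have optimal dependence on $n$. As an application, we show that the separation modulus of $n$-point subsets of $L^p$ is $\Theta(\sqrt{\min\{p,\log n\}\log n})$, uniformly in $p\ge2$.

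## 1. Introduction

We study how well connected the parts of a graph can be made by removing a small fraction of its edges. Our starting point is the relaxation of connected subgraph detection in (Aksoylar et al., 2017). There a candidate subgraph is replaced by a positive semidefinite matrix $M$, and connectivity is certified by a linear matrix inequality on the graph $G[M]$ with edge weights $M_{ij}$. For nonnegative objectives an optimal $M$ can be taken to have rank one. This suggests a structural question: how strong a rank-one certificate can be guaranteed for actual sets of nodes in an arbitrary graph, and what does it say about their geometry?

We answer this question with the optimal dependence on the size of the graph. Every graph splits into parts on which Lipschitz functions concentrate as they do on the hypercube. For example, two subsets that each fill a constant fraction of a part are joined inside it by a path of length $O(\sqrt{\log n}/\epsilon)$, although the diameter of the part may have to be of order $\log n$.

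**Related work and contributions:** Recursive cutting removes an $\epsilon$ fraction of the edges and leaves parts of conductance $\Omega(\epsilon/\log n)$, and hence of spectral gap $\Omega(\epsilon^2/\log^2 n)$ (Kannan et al., 2004; Spielman & Teng, 2011). The conductance bound is tight (Moshkovitz & Shapira, 2015; Alev et al., 2018) and is nearly attained in polynomial time (Bansal et al., 2026). Low-diameter decompositions cut each edge with probability $\epsilon$ and give diameter $O(\log n/\epsilon)$ (Bartal, 1996; Miller et al., 2013). Either guarantee bounds the standard deviation of a Lipschitz function on a part by $O(\log n/\epsilon)$. Austin (2018) decomposes measures on Hamming spaces into concentrated pieces, with control on the number of pieces rather than on their boundary.

For point sets, the quality of a bounded-diameter random partition is measured by the separation modulus. It is $O(\sqrt{\log n})$ in Euclidean space, by (Charikar et al., 1998) and dimension reduction. For $L^p$ with $p>2$, the best earlier bounds we know of are $O(p^4\sqrt{\log n})$ (Krauthgamer et al., 2025) and $O(p^2\sqrt{\log n})$ (Naor & Ren, 2025).

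We give three results. The first is a partition with rank-one certificates of gap $\Omega(\epsilon^2/\log n)$. The second, our main theorem, gives Gaussian concentration for arbitrary edge lengths and for $L^p$-valued maps, and it implies the optimal low-diameter decomposition. The third determines the separation modulus of $L^p$ in both $n$ and $p$. The spectral gap in the first result is that of a reweighted subgraph. We do not prove it for the unweighted induced subgraph.

Several ingredients come from earlier work. Ground states were used to construct partitions in work on spherical cubes (Kindler et al., 2008; Alon & Klartag, 2009). Our relaxation is a discrete Robin eigenvalue problem (see Daners, 2006), and we select an extremal subgraph in the spirit of (Komlós & Szemerédi, 1994). We also use flow-based cut improvement (Lang & Rao, 2004), capacitary truncation (Maz'ya, 1985), and the method of applying a quadratic inequality to powers of a function (Aida & Stroock, 1994; Matoušek, 1997).

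## 2. Concentrated Subgraphs

This section fixes notation and states the results. Let $G=(V,E)$ be a finite simple graph on $n$ nodes, and let $G_S=(S,E_S)$ be the subgraph induced by $S$. Given node masses $d_i$, put $\mathrm{Vol}(S)=\sum_{i\in S}d_i$. For a probability vector $\pi$, we write $\pi_S$ for $\pi$ conditioned on $S$ and $\pi_S(f)$ for the mean of $f$ under $\pi_S$.

**Spectral certificates:** Take $d_i$ to be the degree of $i$. As in (Aksoylar et al., 2017), define Laplacians by
$$f^\top L_{G[M]}f=\sum_{ij\in E_S}M_{ij}(f_i-f_j)^2,\qquad f^\top L_{K_S}f=\sum_{\{i,j\}\subseteq S}d_id_j(f_i-f_j)^2 .$$
We normalize $M$ by $\sum_{i\in S}d_iM_{ii}=\mathrm{Vol}(S)$. The all-ones matrix then gives $G_S$ itself, and every $M\succeq0$ has total edge weight at most $\mathrm{Vol}(S)/2$. Maximizing a spectral gap under such a budget is the fastest mixing process problem of (Sun et al., 2006).

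**Theorem 2.1.** *Let $G$ have no isolated nodes and let $0<\epsilon\le1$. There is a partition of $V$ cutting at most $\epsilon|E|$ edges in which every part $S$ has a normalized, entrywise nonnegative, rank-one matrix $M\succeq0$ with*
$$L_{G[M]}\succeq\frac{\epsilon^2}{1024\ln n}\cdot\frac{L_{K_S}}{\mathrm{Vol}(S)} .$$
*It can be found with $O(n^2)$ minimum cut computations and $O(n^3)$ exact eigenvector computations.*

**Concentration:** Give the edges lengths $\ell_{ij}>0$. A map $f$ from $S$ to a normed space is *1-Lipschitz* if $\|f_i-f_j\|\le\ell_{ij}$ for all $ij\in E_S$. Paths that leave $S$ impose no constraint. Call $S$ *$\sigma$-concentrated* if, for every $2\le p<\infty$ and every 1-Lipschitz $f:S\to L^p$,
$$\Big(\sum_{i\in S}\pi_S(i)\,\|f_i-\pi_S(f)\|^p\Big)^{1/p}\le\sigma\sqrt p. \tag{1}$$

**Theorem 2.2.** *Let $G$ have positive edge lengths, and let $\pi$ be a probability vector with all $\pi_i\ge e^{-H}$, where $H\ge1$. For every $\sigma>0$ there is a random partition of $V$ into connected $\sigma$-concentrated sets such that every edge satisfies*
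$$\Pr[ij\text{ is cut}]\le1536\,\ell_{ij}\sqrt H/\sigma .$$

For uniform $\pi$ we may take $H=\max\{1,\ln n\}$. For real 1-Lipschitz $f$, Markov's inequality with $p=t^2/(e\sigma^2)$ turns (1) into
$$\pi_S\{|f-\pi_S(f)|\ge t\}\le3e^{-t^2/(6\sigma^2)} .$$
When this $p$ is below 2, the bound is trivial. Taking $p=2H$ in (1) gives $|f_i-\pi_S(f)|\le\sigma\sqrt{2eH}$ at every node. Applying this to distance functions shows that
$$\mathrm{diam}(G_S)\le5\sigma\sqrt H. \tag{2}$$
Thus the same partition has strong diameter $\Delta=5\sigma\sqrt H$ and cut probabilities $O(\ell_{ij}H/\Delta)$.

**Clustering in $L^p$:** The *separation modulus* of a finite set $X\subset L^p$ is the least $\beta$ with the following property. For each $\Delta>0$, some random partition of $X$ into sets of diameter at most $\Delta$ separates every pair $x,y$ with probability at most $\beta\|x-y\|/\Delta$. Let $\beta(n,p)$ be its supremum over sets of at most $n$ points.

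**Theorem 2.3.** *For $n\ge2$ and $2\le p<\infty$, we have $\beta(n,p)=\Theta\big(\sqrt{\min\{p,\ln n\}\ln n}\big)$ with absolute constants.*

## 3. Relaxation

Throughout this section we fix:

- edge weights $a_{ij}\ge0$ and masses $d_i>0$ with $d_i\ge\sum_ja_{ij}$;
- a probability vector $\pi$ whose nonzero entries are at least $e^{-H}$, where $H\ge1$;
- a parameter $0<\kappa\le1/2$ and a nonempty set $U\subseteq V$.

For $S\subseteq U$, let $\partial(S)$ be the total weight of the edges between $S$ and $U\setminus S$. We look for one concentrated set with small boundary. Proofs omitted from this section are given in the appendix.

### 3.1. A Rank-One Relaxation of the Boundary

For nonempty $S\subseteq U$ and $m\in\mathbb R^S$, define
$$Q_S(m)=\sum_{ij\in E_S}a_{ij}\Big[\frac{(m_i-m_j)^2}{2\kappa}+\kappa(m_i^2+m_j^2)\Big]+\sum_{i\in S,\,j\in U\setminus S}a_{ij}m_i^2 .$$
Let $R(S)$ be the minimum of $Q_S(m)$ subject to $\sum_id_im_i^2=1$. This is an eigenvalue problem, or equivalently a semidefinite program with optimum $mm^\top$. Since $Q_S(|m|)\le Q_S(m)$, there is a nonnegative minimizer, which we call a *ground state*. A constant test vector shows that $R(U)\le\kappa$.

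The internal terms are chosen because of the inequality
$$|s^2-t^2|\le\frac{(s-t)^2}{2\kappa}+\frac{\kappa(s+t)^2}{2}\le\frac{(s-t)^2}{2\kappa}+\kappa(s^2+t^2). \tag{3}$$
An internal edge therefore pays at least the variation of $m^2$ across it, while a boundary edge pays exactly that variation. This allows us to pass to a set with small boundary without increasing $R$.

**Lemma 3.1.** *Let $T$ be a largest minimizer of $\partial(A)-R(S)\mathrm{Vol}(A)$ over $A\subseteq S$. Then $T\ne\emptyset$, $R(T)\le R(S)$ and $\partial(T)\le R(S)\mathrm{Vol}(T)$.*

To a ground state $m$ of $S$ we associate
$$\mu_i=d_im_i^2,\qquad\omega_{ij}=a_{ij}m_im_j,\qquad\mathcal E(g)=\sum_{ij\in E_S}\omega_{ij}(g_i-g_j)^2 .$$
The form $\mathcal E$ bounds the increase of $R$ when $S$ is replaced by a subset.

**Lemma 3.2.** *We have $\sum_{ij\in E_S}\omega_{ij}\le1/2$, and $\sum_j\omega_{ij}\le2\mu_i$ for each $i\in S$. Every nonzero $g\in\mathbb R^S$ satisfies*
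$$\mathcal E(g)\ge2\kappa\,\big(R(\mathrm{supp}\,g)-R(S)\big)\,\mu(g^2).$$

### 3.2. Penalizing the Size

Define
$$\Psi(S)=R(S)+\frac\kappa H\ln\max\{\pi(S),e^{-H}\},\qquad\rho=\frac{2\kappa^2}{H}.$$
For the rest of the section, let $S$ minimize $\Psi$ over nonempty subsets of $U$, with as few nodes as possible.

**Lemma 3.3.** *The graph $G_S$ is connected and $\partial(S)\le2\kappa\mathrm{Vol}(S)$. Every $g\in\mathbb R^S$ with $\pi(\mathrm{supp}\,g)>0$ satisfies*
$$\mathcal E(g)\ge\rho\,\ln\frac1{\pi_S(\mathrm{supp}\,g)}\cdot\mu(g^2). \tag{4}$$

*Proof.* No proper nonempty subset $A\subset S$ has $R(A)\le R(S)$, since it would also minimize $\Psi$. The form $Q_S$ is a direct sum over the components of $G_S$, so there is only one component. For the same reason, $T=S$ in Lemma 3.1.

Next, $R(S)-\kappa\le\Psi(S)\le\Psi(U)\le\kappa$, which gives the boundary estimate. Finally, $\Psi(A)\ge\Psi(S)$ implies $R(A)-R(S)\ge(\kappa/H)\ln(1/\pi_S(A))$ whenever $\pi(A)>0$. Lemma 3.2 now gives (4). ∎

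### 3.3. Poincaré and Moment Inequalities

Assume that $\pi(S)>0$. Inequality (4) involves two measures, $\mu$ and $\pi_S$, which may be far apart. We eliminate $\mu$ by applying (4) both to a cutoff function and to its complement.

**Lemma 3.4.** *If $g\ge0$ and $\pi_S(\mathrm{supp}\,g)\le1/2$, then $\pi_S(g^2)\le64\,\mathcal E(g)/\rho$. Consequently every $f\in\mathbb R^S$ satisfies*
$$\mathrm{Var}_{\pi_S}(f)\le64\,\mathcal E(f)/\rho. \tag{5}$$
*For a given $f$, (5) requires (4) only for functions whose support is a sweep set $\{f>t\}$ or $\{f<t\}$.*

A Poincaré inequality alone typically gives moments that grow like $p$. The logarithm in (4) improves this to $\sqrt p$. Write $\|\nabla f\|_p=(\sum_{ij\in E_S}\omega_{ij}|f_i-f_j|^p)^{1/p}$.

**Theorem 3.1.** *For all $p\ge2$ and $f\in\mathbb R^S$,*
$$\|f-\pi_S(f)\|_{L^p(\pi_S)}\le\frac{128\sqrt{pH}}{\kappa}\,\|\nabla f\|_p .$$
*In particular, for unit edge lengths $S$ is $(128\sqrt H/\kappa)$-concentrated.*

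## 4. Constructing the Partition

Start with $U=V$, find $S$ as above, remove it from $U$, and repeat. The parameters $a,d,\pi,H,\kappa$ stay fixed. A cut edge is charged when its first endpoint is removed, so the total cut weight is at most $2\kappa\mathrm{Vol}(V)$. We call this procedure *peeling*.

For Theorem 2.1, global minimization of $\Psi$ can be replaced by the following local search.

**Algorithm 1** Finding a certified subgraph

```
Input: U
S <- U
while |S| > 1 do
    m <- a ground state of S
    T <- the set given by Lemma 3.1
    f <- a nonconstant minimizer of E(f) / Var(f)
    C <- the proper nonempty subsets of S among T and the sweep sets of f
    if some A in C has Psi(A) <= Psi(S) then S <- A else stop
Output: S and its ground state m
```

*Proof of Theorem 2.1.* Take $a_{ij}=1$, let $d_i$ be the degree, and put $\pi_i=d_i/\mathrm{Vol}(V)$, $H=2\ln n$ and $\kappa=\epsilon/4$.

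When Algorithm 1 stops, $T=S$ and $\Psi(S)\le\Psi(U)$. Hence $\partial(S)\le2\kappa\mathrm{Vol}(S)$, as in Lemma 3.3. Peeling therefore cuts at most $2\kappa\mathrm{Vol}(V)=\epsilon|E|$ edges.

The matrix inequality is trivial for a singleton. Otherwise every nonempty sweep set $A$ of the final $f$ has $\Psi(A)\ge\Psi(S)$, so (4) holds for functions with such supports. By Lemma 3.4, $f$ satisfies (5). Since $f$ minimizes the ratio, every function satisfies (5).

Set $M=\mathrm{Vol}(S)\,mm^\top$. Then $g^\top L_{G[M]}g=\mathrm{Vol}(S)\mathcal E(g)$ and $g^\top L_{K_S}g=\mathrm{Vol}(S)^2\mathrm{Var}_{\pi_S}(g)$. The claim follows because $\rho/64=\epsilon^2/(1024\ln n)$.

Each round of the algorithm either stops or shrinks $S$, so peeling takes $O(n^2)$ rounds. A round uses $O(n)$ eigenvector computations. It also uses one minimum cut, since $T$ minimizes a cut function plus a modular function. ∎

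*Proof of Theorem 2.2.* First take unit lengths, fix $\kappa\le1/2$, and allow $\pi$ to have zero entries. Call a partition *admissible* if its parts are connected and those of positive measure are $(128\sqrt H/\kappa)$-concentrated.

Given a probability vector $a$ on the edges, put $d_i=\sum_ja_{ij}+1/n$, so that $\mathrm{Vol}(V)=3$. By Lemma 3.3 and Theorem 3.1, peeling gives an admissible partition of cut weight at most $6\kappa$. The admissible partitions form a finite set that does not depend on $a$. By the minimax theorem, some distribution on them cuts every edge with probability at most $6\kappa$.

For general lengths, put
$$\eta=\min\Big\{\min_{ij\in E}\ell_{ij},\ \frac{\sigma}{256\sqrt H}\Big\},\qquad\kappa=\frac{128\,\eta\sqrt H}{\sigma}\le\frac12 .$$
Replace each edge $ij$ by a path of $\lceil\ell_{ij}/\eta\rceil\le2\ell_{ij}/\eta$ unit edges, and give the new nodes measure zero. Apply the unit-length result and restrict the partition to $V$. The edge $ij$ is cut with probability at most $12\kappa\ell_{ij}/\eta=1536\,\ell_{ij}\sqrt H/\sigma$.

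Let $S'$ be a part of the subdivided graph with $S=S'\cap V\ne\emptyset$. Since $S'$ is connected, so is $G_S$. Extend a 1-Lipschitz map on $S$ linearly along paths with both ends in $S$, and by a constant along paths with one end in $S$. This defines it on all of $S'$, with increments of norm at most $\eta$. Hence $S$ is concentrated with parameter $128\,\eta\sqrt H/\kappa=\sigma$. ∎

## 5. Clustering in $L^p$ and Optimality

We now prove Theorem 2.3. A single example, the hypercube, shows that all three results are sharp.

### 5.1. From Concentration to Small Diameter

Let $X\subset L^p$ have at most $n$ points, fix $\Delta>0$, and put $\ell_{xy}=\|x-y\|$. Theorem 2.2 on the complete graph, together with (2), gives $\beta(n,p)=O(\ln n)$. It remains to prove the bound $O(\sqrt{p\ln n})$.

By the minimax theorem, it suffices to fix weights $a_{xy}\ge0$ on pairs with $\sum a_{xy}\ell_{xy}=1$ and find one partition of diameter at most $\Delta$ and cut weight $O(\sqrt{p\ln n}/\Delta)$. Set
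$$d_x=\sum_ya_{xy}\ell_{xy}+\frac1n,\qquad H=\ln(3n),\qquad\sigma=\frac\Delta{6\sqrt p},\qquad\theta=\frac{1536\sqrt H}\sigma .$$
Note that $\mathrm{Vol}(X)\le3$.

Let $U\subseteq X$ be the set of points not yet assigned to a part. Apply Theorem 2.2 to the complete graph on $U$, with $\pi$ proportional to $d$. The expected sum of $\partial(S)$ over the parts is at most $\theta\mathrm{Vol}(U)$. So some $\sigma$-concentrated set $S$ has $\partial(S)\le\theta\mathrm{Vol}(S)$.

Apply (1) to the inclusion $S\subset L^p$, and let $c$ be its mean. By Markov's inequality, at least three quarters of $\mathrm{Vol}(S)$ lies within distance $\Delta/3$ of $c$. Choose $r$ uniformly in $[\Delta/3,\Delta/2]$ and let $T=\{x\in S:\|x-c\|\le r\}$. This set has diameter at most $\Delta$.

A pair $x,y\in S$ is separated by $T$ with probability at most $6\ell_{xy}/\Delta$. Hence some $r$ gives
$$\partial(T)\le\Big(\theta+\frac3\Delta\Big)\mathrm{Vol}(S)\le\frac43\Big(\theta+\frac3\Delta\Big)\mathrm{Vol}(T).$$
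Remove $T$ from $U$ and repeat. The total cut weight is at most $4(\theta+3/\Delta)=O(\sqrt{p\ln n}/\Delta)$, as required.

### 5.2. The Hypercube

Let $G$ be the hypercube on $\{0,1\}^k$, with unit lengths and uniform $\pi$.

**Concentration and spectral gap:** If a partition cuts at most half of the edges, then some part $S$ spans at least $k|S|/4$ edges. Suppose that $t_j$ of these have direction $j$. Each value of the coordinate $x_j$ then occurs at least $t_j$ times in $S$, so $\mathrm{Var}_{\pi_S}(x_j)\ge t_j/(2|S|)$. Averaging over signs gives a 1-Lipschitz function $f=\sum_j\pm x_j$ with $\mathrm{Var}_{\pi_S}(f)\ge k/8$.

Testing on $f$ shows that no nonnegative edge weights of total at most $\mathrm{Vol}(S)/2$ give a gap above $4/k$. So the dependence on $n$ in Theorem 2.1 is optimal for each fixed $\epsilon\le1/2$.

Also, $S$ is not $\sigma$-concentrated for $\sigma=\sqrt k/5$. Any random partition into such sets therefore cuts some edge with probability greater than $1/2=\sqrt k/(10\sigma)$. So the factor $\sqrt H$ in Theorem 2.2 is optimal.

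**Separation modulus:** Take $k=\lfloor\log_2n\rfloor$. Map $x$ to $\sum_jx_jr_j\in L^p$, where the $r_j$ are independent uniform signs. Every edge has length 1. We use the standard estimate
$$\|r_1+\dots+r_s\|_q\ge\sqrt{qs}/7\qquad(1\le q\le s). \tag{6}$$
To verify it, split the sum into $b=\lfloor q\rfloor$ blocks $B_1,\dots,B_b$, each with at least $s/(2b)$ terms. Comparing second and fourth moments by Hölder's inequality gives $\mathbb E|B_i|\ge\sqrt{s/(6b)}$. Write each $B_i$ as $|B_i|$ times an independent uniform sign, and restrict to the event that all these signs are positive. The norm is then at least $2^{-b/q}\sum_i\mathbb E|B_i|\ge\sqrt{bs/24}$, which implies (6).

Let $\Delta=\sqrt{\min\{p,k\}\,k}/28$. By (6) with $q=\min\{p,s\}$, points at Hamming distance $s>k/4$ are more than $\Delta$ apart. A set $S$ of diameter at most $\Delta$ thus has Hamming diameter at most $k/4$.

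Fix $z\in S$ and charge each edge of $G_S$ to its endpoint farther from $z$. This shows $|E_S|\le k|S|/4$. Every partition of diameter at most $\Delta$ therefore cuts at least half of the edges, and $\beta(n,p)\ge\Delta/2$. This completes the proof of Theorem 2.3. ∎

**Future work:** The entries of our certificate $M$ can be very uneven. We leave open whether Theorem 2.1 holds for all graphs with $M$ the all-ones matrix. Our proofs of Theorems 2.2 and 2.3 use a global minimizer of $\Psi$, and we claim no efficient algorithm for them.

## Appendix

### A. Proof of Lemma 3.1

Put $r=R(S)$ and $b(A)=\partial(A)-r\mathrm{Vol}(A)$. The boundary estimate is the statement $b(T)\le b(\emptyset)=0$. The function $b$ is submodular, so every $A\subseteq S$ satisfies
$$b(A\cap T)\le b(A)+b(T)-b(A\cup T)\le b(A). \tag{7}$$
For $w\ge0$ on $U$, define
$$B(w)=\int_0^\infty b(\{w>t\})\,dt=\sum_{ij\in E_U}a_{ij}|w_i-w_j|-r\sum_id_iw_i .$$
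Let $m$ be a ground state of $S$, and let $w=m^2$, extended by zero. Integrating (7) over the level sets of $w$ gives $B(w1_T)\le B(w)$.

For $ij\in E_S$, let $e_{ij}\ge0$ be $a_{ij}$ times the difference between the outer sides of (3) at $(m_i,m_j)$. Then
$$Q_T(m|_T)-r\sum_{i\in T}d_im_i^2=B(w1_T)+\sum_{ij\in E_T}e_{ij}\le B(w)+\sum_{ij\in E_S}e_{ij}=Q_S(m)-r=0 .$$
It remains to check that $m|_T\ne0$. The display shows $B(w)\le0$, so some nonempty level set $A$ of $w$ has $b(A)\le0$. If $A\cap T$ were empty, submodularity would give $b(A\cup T)\le b(T)$, contrary to the maximality of $T$. Thus $m|_T\ne0$, and $R(T)\le r$. ∎

### B. Proof of Lemma 3.2

The bound on the total weight follows from $m_im_j\le(m_i^2+m_j^2)/2$. The eigenvalue equation at $i$ is
$$\sum_{j\in S}a_{ij}\Big[\frac{m_i-m_j}{2\kappa}+\kappa m_i\Big]+\sum_{j\in U\setminus S}a_{ij}m_i=R(S)d_im_i\ge0 .$$
Hence $\sum_{j\in S}a_{ij}m_j\le\max\{1+2\kappa^2,2\kappa\}\,d_im_i\le2d_im_i$. Multiplying by $m_i$ gives $\sum_j\omega_{ij}\le2\mu_i$.

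Let $N$ be the symmetric matrix of the form $Q_S(x)-R(S)\sum_id_ix_i^2$. It satisfies $Nm=0$, and its off-diagonal entries are $-a_{ij}/(2\kappa)$. For the entrywise product $gm$ we obtain the usual ground-state identity
$$Q_S(gm)-R(S)\mu(g^2)=-\frac12\sum_{i,j}N_{ij}m_im_j(g_i-g_j)^2=\frac{\mathcal E(g)}{2\kappa}.$$
Let $A=\mathrm{supp}\,g$. Applying (3) with $t=0$ to the edges between $A$ and $S\setminus A$ gives
$$Q_S(gm)\ge Q_A(gm|_A)\ge R(A)\mu(g^2).$$
Combining the last two displays proves the lemma. ∎

### C. Proof of Lemma 3.4

First let $h:S\to[0,1]$ have $\pi_S(\mathrm{supp}\,h)\le1/2$, and put $\alpha=\pi_S\{h=1\}$. We claim that
$$\mathcal E(h)\ge\rho\alpha/4. \tag{8}$$
We may assume $\alpha>0$. Since $\alpha\le1/2<\ln2$, applying (4) to $h$ gives $\mathcal E(h)\ge\rho\alpha\,\mu(h^2)$. The support of $1-h$ has measure $1-\alpha>0$, so applying (4) to $1-h$ gives $\mathcal E(h)\ge\rho\alpha\,\mu((1-h)^2)$. Add these inequalities and use $h^2+(1-h)^2\ge1/2$ to obtain (8).

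For $g$ as in the lemma and $k\in\mathbb Z$, let $h_k=\min\{1,(2^{-k}g-1)_+\}$. On each edge, the absolute increments of the functions $2^kh_k$ add up to that of $g$. Therefore
$$\mathcal E(g)\ge\sum_k4^k\mathcal E(h_k)\ge\frac\rho4\sum_k4^k\,\pi_S\{g\ge2^{k+1}\}\ge\frac\rho{64}\,\pi_S(g^2).$$
For (5), subtract a $\pi_S$-median from $f$, apply this bound to $f_+$ and $f_-$, and use $\mathcal E(f_+)+\mathcal E(f_-)\le\mathcal E(f)$. The supports of all the resulting functions $h_k$ and $1-h_k$ are sweep sets of $f$. ∎

### D. Proof of Theorem 3.1

**Functions of small support:** We first show that if $q\ge2$, $v\ge0$ and $\pi_S(\mathrm{supp}\,v)\le2^{-q/2}$, then
$$\|v\|_{L^q(\pi_S)}\le8\sqrt{q/\rho}\,\|\nabla v\|_q. \tag{9}$$
We may assume $\pi_S(\mathrm{supp}\,v)>0$. Put $g=v^{q/2}$, $X=\mu(v^q)$ and $Y=2q\|\nabla v\|_q^2/\rho$. The mean value theorem gives
$$|g_i-g_j|\le\frac q2\max\{v_i,v_j\}^{q/2-1}|v_i-v_j| .$$
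Lemma 3.2 gives $\sum_{ij\in E_S}\omega_{ij}\max\{v_i,v_j\}^q\le2X$. By Hölder's inequality,
$$\mathcal E(g)\le\frac{q^2}{2}\,\|\nabla v\|_q^2\,X^{1-2/q}. \tag{10}$$
On the other hand, (4) gives $\mathcal E(g)\ge\rho\,(q/2)(\ln2)X$. Comparing the two bounds shows that $X^{2/q}\le Y$. Lemma 3.4 and (10) now yield
$$\pi_S(v^q)\le\frac{64}\rho\,\mathcal E(g)\le16q\,Y^{q/2}.$$
Since $(16q)^{1/q}\le\sqrt{32}$ for $q\ge2$, this proves (9).

**Summing over quantiles:** By translation and scaling, it suffices to treat $f$ with $\pi_S$-median zero and $\|\nabla f\|_p\le1$. The weights $\omega$ have total mass at most 1, so $\|\nabla(f-s)_+\|_q\le1$ for all $s$ and all $2\le q\le p$.

Let $K=\lceil\log_2p\rceil$ and $q_k=2^k$. Define
$$s_1=0,\qquad s_{k+1}=s_k+16\sqrt{q_k/\rho}.$$
We claim that $\pi_S\{f>s_k\}\le2^{-q_k/2}$ for $1\le k\le K$. For $k=1$ this holds because zero is a median. If it holds for some $k<K$, then $q_k<p$, and (9) applies to $(f-s_k)_+$ with exponent $q_k$. Markov's inequality gives
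$$\pi_S\{f>s_{k+1}\}\le2^{-q_k}=2^{-q_{k+1}/2},$$
which proves the claim.

Summing the geometric series gives $s_K\le55\sqrt{p/\rho}$. Since $q_K\ge p$, we may apply (9) to $(f-s_K)_+$ with exponent $p$. It follows that $\|f_+\|_{L^p(\pi_S)}\le63\sqrt{p/\rho}$. The same bound holds for $f_-$, so
$$\|f-\pi_S(f)\|_{L^p(\pi_S)}\le2\|f\|_{L^p(\pi_S)}\le126\sqrt{2p/\rho}\le\frac{128\sqrt{pH}}\kappa .$$

**Vector-valued maps:** Let $f:S\to L^p(\Omega)$ be 1-Lipschitz for unit lengths. Apply the scalar inequality to $i\mapsto f_i(z)$, raise it to the power $p$, and integrate over $z\in\Omega$. The result is
$$\sum_{i\in S}\pi_S(i)\|f_i-\pi_S(f)\|^p\le\Big(\frac{128\sqrt{pH}}\kappa\Big)^p\sum_{ij\in E_S}\omega_{ij}\|f_i-f_j\|^p\le\Big(\frac{128\sqrt{pH}}\kappa\Big)^p ,$$
which is (1) with $\sigma=128\sqrt H/\kappa$. ∎
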